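# The Power of Secret Reports in the Hybrid Model for Mean Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

In the hybrid model of differential privacy (DP), some users hand their data to the analyst and the others send locally randomized reports. For the mean of bounded data, averaging the two groups' private estimates improves on the better single-model benchmark by a factor of about 2. We ask what more can be gained if the analyst keeps the reports secret, so that their noise also protects the opt-in users. Under Gaussian DP with a known variance bound, we determine the minimax error over all interactive mechanisms in the high-privacy, large-sample limit. The largest improvement factor is exactly 4, and it falls to 2 along an explicit curve as more reports leak. Under pure DP we study the high-privacy regime in which privacy noise dominates sampling error. There the largest improvement factor for scalar data lies between 2.54 and 3.35. For data in a Euclidean ball, a pure mechanism improves on the standard benchmarks by $4-o(1)$ as the dimension grows.

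## 1 Introduction

The hybrid model of [Avent et al., 2017] lets each user choose between the trusted curator model (TCM) and the local model (LM). For mean estimation, [Dubey and Korolova, 2018] privatize the two groups separately and output the best convex combination of the two estimates. The precisions of independent estimates add, so this mechanism improves on the better benchmark by a factor of roughly 2 at most. The journal version [Avent et al., 2020] proves the bound $16/7$ for Laplace noise and $\epsilon\le1$.

This mechanism would stay private even if every local report were published, as the formal model of [Beimel et al., 2020] requires. But the analyst publishes only an estimate. The opt-in users already trust the analyst with their raw data, so they may also trust the analyst to keep the reports secret. We ask: *how accurately can the mean be estimated then, and how much of the benefit survives if some reports leak?*

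That one user's noise can protect another is an old idea [Dwork et al., 2006], also used in decentralized protocols [Cyffers and Bellet, 2022]. The closest work is [Avent et al., 2020], which quantifies the resulting privacy amplification for its hybrid estimators, and [Fallah et al., 2022], which counts local Gaussian noise toward a central guarantee when optimizing linear estimators. Our Gaussian mechanism is a direct use of this idea. Our contributions are lower bounds against all mechanisms, the exact improvement factor, and mechanisms that reuse the noise under pure DP.

Suppose that $n_0$ users opt in and $n_1$ do not. We find that under Gaussian DP, in the high-privacy limit and when sampling error is negligible, the two groups are worth exactly $(n_0+\sqrt{n_1})^2$ local users with secret reports, against $n_0^2+n_1$ with public ones. The general formula includes sampling error and leaked reports, and no interactive mechanism beats it asymptotically. So the improvement factor is at most 4 in this limit, and 4 is attained.

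Pure DP is harder, because the aggregated local noise is nearly Gaussian and its tails are too light. For scalars, we have the analyst add Laplace noise on a lattice much coarser than the sensitivity, and let the local noise fill the gaps. When privacy noise dominates sampling error, this improves on the benchmarks by more than 2.54. In the same regime, no mechanism can beat an oracle that sees both benchmark estimates and picks the closer one. This caps the improvement at 3.35, and we do not close the remaining gap. In high dimension, pure DP recovers the factor 4 over the standard benchmarks.

Two recent results are related to these mechanisms. [Hillebrand et al., 2026] fill the gaps of discrete Laplace noise with noise designed for the purpose, whereas our filler is dictated by the users. [Lin et al., 2025] convert approximate DP to pure DP by post-processing, which needs a much smaller $\delta$ than our scalar local noise provides.

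Section 2 sets up the model. Sections 3 and 4 treat Gaussian and pure DP, and Section 5 lists open questions. Appendix A proves three facts about distributions.

## 2 Models and Notation

Each of $n$ users holds $x_i\in[0,m]$, drawn independently from a distribution with variance at most $\sigma^2$. The analyst knows $m$ and $\sigma\in(0,m/2]$. A fixed set $O$ of $n_0=cn$ users opts in, where $0<c<1$, and the other $n_1$ users form the set $L$. The target is the sample mean $\theta=\frac1n\sum_ix_i$. We write $\theta_0$ and $\theta_1$ for the means of the two groups.

In a *mechanism*, the analyst sees $x_O$, converses with each local user over a private channel for a bounded number of rounds, and publishes $\hat\theta$. The analyst's messages may depend on $x_O$ and on everything received so far. Local users have independent coins and communicate only with the analyst. Let $V_i$ be the conversation with user $i$.

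A random variable is *private in $x_i$* if its laws on any two datasets that differ only in $x_i$ are indistinguishable. For pure $\epsilon$-DP, this means that the likelihood ratio lies in $[e^{-\epsilon},e^\epsilon]$. For $\mu$-Gaussian DP ($\mu$-GDP), it means that the laws are at least as hard to tell apart as $N(0,1)$ and $N(\mu,1)$ [Dong et al., 2022]. A mechanism *tolerates $k$ leaks* if:

1. $(\hat\theta,V_L)$ is private in $x_i$ for every $i\in L$;
2. $(\hat\theta,V_S)$ is private in $x_j$ for every $j\in O$ and every $S\subseteq L$ with $|S|\le k$.

We write $\gamma=k/n_1$. Secret reports correspond to $\gamma=0$ and public reports to $\gamma=1$. Protocols in the model of [Beimel et al., 2020] satisfy both conditions with $\gamma=1$.

The error $\mathcal E$ of a mechanism is the supremum of $\mathbb E(\hat\theta-\theta)^2$ over the allowed distributions. As in [Dubey and Korolova, 2018], the benchmark FullLM treats all users as local, the benchmark OnlyTCM uses only the opt-in users, and the improvement factor is

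$$R=\min(\mathcal E_{\rm FullLM},\mathcal E_{\rm OnlyTCM})/\mathcal E .$$

Our lower bounds use data from a finite set, together with the standard rectangle property (see, e.g., [Duchi and Rogers, 2019]). Multiplying the conditional densities of the successive messages shows that $(\hat\theta,V_L)$ has a density

$$p_x=q_0(\hat\theta,V_L\mid x_O)\prod_{i\in L}q_i(V_i\mid x_i)\tag{1}$$

with respect to a measure that does not depend on $x$. Throughout, $Z$ is standard Normal with distribution function $\Phi$, and $C$ denotes absolute constants.

## 3 Performance under Gaussian DP

Define

$$A=\frac{m^2}{n_0^2\mu^2},\qquad B=\frac{m^2}{n_1\mu^2},\qquad H=\frac{\sigma^2}{c(1-c)n},$$

$$F(w)=H(w-c)^2+\max\left\{B(1-w)^2,\;Aw^2+\gamma B(1-w)^2\right\},\qquad F^*=\min_{w\in\mathbb R}F(w).$$

With Gaussian noise, the benchmarks have errors $\mathcal E_{\rm FullLM}=(1-c)B$ and $\mathcal E_{\rm OnlyTCM}=H(1-c)^2+A$.

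In the mechanism **Recycle**, each local user reports $x_i+N(0,m^2/\mu^2)$. Let $\hat\theta_1$ be the mean report and let $w$ minimize $F$. The analyst publishes

$$\hat\theta=w\theta_0+(1-w)\hat\theta_1+N\Big(0,\big(Aw^2-(1-\gamma)B(1-w)^2\big)_+\Big).$$

**Lemma 3.1 (Expected squared error of Recycle).** *Recycle tolerates $k$ leaks under $\mu$-GDP and has error $F^*$.*

*Proof.* Condition 1 holds by post-processing. For condition 2, the law of $V_S$ does not depend on $x_O$. Given $V_S$, the remaining reports contribute variance at least $(1-\gamma)B(1-w)^2$, so $\hat\theta$ is Gaussian with variance at least $Aw^2$. Changing one opt-in record moves its mean by at most $|w|m/n_0=\mu|w|\sqrt A$.

The error $\hat\theta-\theta$ is the sum of $(w-c)(\theta_0-\theta_1)$ and independent centered noise. The first term has worst-case second moment $H(w-c)^2$. The variance of the noise is the maximum appearing in $F(w)$. ∎

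We now show that no mechanism does better. The next lemma is a form of the inequality of [Chapman and Robbins, 1951]. Rescale the data to $[-1,1]$, and let $x^{i\pm}$ be $x$ with $x_i$ replaced by $\pm1$. Put

$$g(x)=\mathbb E[\hat\theta\mid x],\qquad g_i(x)=\tfrac12\big(g(x^{i+})-g(x^{i-})\big).$$

**Lemma 3.2 (Variance of any mechanism).** *Suppose a mechanism with finite error tolerates $k$ leaks under $\mu$-GDP, where $\mu\le1$. Let $\chi=\mu^2(1+C\mu)$. For every $x\in\{-1,0,1\}^n$, every $j\in O$ and every $S\subseteq L$ with $|S|=k$,*

$$\operatorname{Var}(\hat\theta\mid x)\ge\frac4\chi\max\Big\{\sum_{i\in L}g_i(x)^2,\;\;g_j(x)^2+\sum_{i\in S}g_i(x)^2\Big\}.$$

*The same holds under pure DP with $\mu$ replaced by $\epsilon$.*

*Proof.* Let $p^S_x$ be the density of $(\hat\theta,V_S)$, and set

$$\xi_i=\frac{p_{x^{i+}}-p_{x^{i-}}}{p_x}\quad(i\in L),\qquad \xi_j=\frac{p^S_{x^{j+}}-p^S_{x^{j-}}}{p^S_x}.$$

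By privacy, the laws for different datasets are mutually absolutely continuous. Hence

$$\mathbb E_x[\varphi\,\xi_l]=\mathbb E_{x^{l+}}\varphi-\mathbb E_{x^{l-}}\varphi.\tag{2}$$

Here $\varphi$ is a function of $(\hat\theta,V_L)$ if $l\in L$, and of $(\hat\theta,V_S)$ if $l=j$. In particular $\mathbb E_x\xi_l=0$ and $\mathbb E_x[\hat\theta\xi_l]=2g_l(x)$. Lemma A.1 gives $\mathbb E_x\xi_l^2\le\chi$.

By (1), for $i\in L$,

$$\xi_i=\frac{q_i(V_i\mid1)-q_i(V_i\mid-1)}{q_i(V_i\mid x_i)}.$$

So $\xi_i$ is a function of $V_i$ alone, and it has mean zero under every dataset whose $i$th entry is $x_i$. Taking $\varphi=\xi_i$ in (2) shows that each of the families $\{\xi_i\}_{i\in L}$ and $\{\xi_j\}\cup\{\xi_i\}_{i\in S}$ is orthogonal. Apply Bessel's inequality to each family. ∎

**Theorem 3.3 (Optimality of Recycle).** *For $\mu\le1$, every mechanism that tolerates $k$ leaks under $\mu$-GDP has*

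$$\mathcal E\ge\Big(1-C\mu-3\,(m^2F^*/\sigma^4)^{1/3}\Big)F^*.$$

*The same holds under pure DP with $\mu$ replaced by $\epsilon$ throughout.*

*Proof.* The statement is invariant under scaling, so take the data in $[-1,1]$, with $m=2$. Let $\delta=(F^*/\sigma^4)^{1/3}$. We may assume that $\delta<1$ and $\mathcal E\le F^*$. For $|t|<\sigma^2$, let $P_t$ put mass $(\sigma^2\pm t)/2$ on $\pm1$ and the rest on $0$. Its variance is at most $\sigma^2$. Define

$$h=g-\theta,\quad a_i=\mathbb E_tg_i,\quad u=\sum_{j\in O}a_j,\quad v=\sum_{i\in L}a_i,\quad \omega=u+v .$$

We first choose $t$, as in [Hodges and Lehmann, 1951]. The bias $\mathbb E_th$ has derivative $\omega-1$ and absolute value at most $\sqrt{F^*}$. By the mean value theorem there is a $t$ with $|t|\le\sigma^2\sqrt\delta$ at which

$$\omega\ge1-\frac{\sqrt{F^*}}{\sigma^2\sqrt\delta}=1-\delta .$$

Fix this $t$ and put $w=u/\omega$. We bound the two terms of

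$$\mathcal E\ge\operatorname{Var}_th+\mathbb E_t\operatorname{Var}(\hat\theta\mid x).$$

The scores $\psi_i=x_i/(\sigma^2+tx_i)$ are independent and centered. They satisfy $\mathbb E_t\psi_i^2=\sigma^2/(\sigma^4-t^2)$ and $\mathbb E_t[h\psi_i]=a_i-1/n$. Since $\omega/n$ is the average of the $a_i$, Bessel's inequality and then Cauchy–Schwarz within each group give

$$\operatorname{Var}_th\ge(1-\delta)\sigma^2\sum_i\Big(a_i-\frac\omega n\Big)^2\ge(1-\delta)\sigma^2(u-c\omega)^2\Big(\frac1{n_0}+\frac1{n_1}\Big)=(1-\delta)\,\omega^2H(w-c)^2 .$$

Next, average Lemma 3.2 over $x\sim P_t^n$ and over uniformly random $j$ and $S$. By Jensen's inequality,

$$\mathbb E_t\operatorname{Var}(\hat\theta\mid x)\ge\frac4\chi\max\Big\{\frac{v^2}{n_1},\;\frac{u^2}{n_0^2}+\gamma\frac{v^2}{n_1}\Big\}=\frac{\omega^2}{1+C\mu}\max\big\{B(1-w)^2,\;Aw^2+\gamma B(1-w)^2\big\}.$$

Adding the two bounds gives $\mathcal E\ge(1-\delta)^3F^*/(1+C\mu)$. ∎

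We can now compare the best mechanism with the benchmarks. Let

$$G(\gamma)=\begin{cases}\big(1+\sqrt{1-\gamma}\big)^2,&0\le\gamma\le(\sqrt5-1)/2,\\[2pt] 1+1/\gamma,&(\sqrt5-1)/2\le\gamma\le1.\end{cases}$$

**Theorem 3.4 (Recycle vs. Benchmarks).** *Fix $\sigma/m$, and let $\mu\to0$, $n_1\mu^2\to\infty$ and $k/n_1\to\gamma$. Under $\mu$-GDP the minimax error is $(1+o(1))F^*$, and every mechanism has $\limsup R\le G(\gamma)$. If also $n_0/\sqrt n\to1$ and $n_0\mu^2\to0$, then Recycle has $R\to G(\gamma)$.*

*Proof.* Since $\sigma\le m/2$, we have $c^2H\le\mu^2B/4$. Thus $F^*\le F(0)=o(m^2)$, and the first claim follows from Lemma 3.1 and Theorem 3.3.

Let $E$ be the smaller benchmark error. For every $w$ we have $F(w)\ge B(1-w)^2\ge E(1-w)^2$. Write $w-c=(1-c)w-c(1-w)$. The triangle inequality gives

$$\sqrt{F(w)}\ge\sqrt{\mathcal E_{\rm OnlyTCM}\,w^2+\gamma B(1-w)^2}-c\sqrt H\,|1-w|\ge\sqrt{E\big(w^2+\gamma(1-w)^2\big)}-\tfrac\mu2\sqrt{F(w)} .$$

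Therefore

$$(1+\mu/2)^2F^*\ge E\min_w\max\big\{(1-w)^2,\;w^2+\gamma(1-w)^2\big\}.$$

The second function in the maximum is smallest at $w=\gamma/(1+\gamma)$, where it equals $\gamma/(1+\gamma)$. It dominates the first function there exactly when $\gamma(1+\gamma)\ge1$. Otherwise the optimum is at the crossing $w/(1-w)=\sqrt{1-\gamma}$. In both cases the min-max equals $1/G(\gamma)$.

Under the additional assumptions, $c\to0$, $A/B\to1$ and $H/A\to0$. Then $E\sim A$ and $F^*\sim A/G(\gamma)$. ∎

Thus $G(0)=4$, $G(1/2)\approx2.91$ and $G(1)=2$. When $H$ is negligible,

$$F^*\approx\frac{m^2}{\mu^2(n_0+\sqrt{n_1})^2}\quad(\gamma=0),\qquad\qquad F^*\approx\frac{m^2}{\mu^2(n_0^2+n_1)}\quad(\gamma=1).$$

The effect appears at moderate sizes. For $n=10^4$, $c=0.01$, $\mu=0.1$ and $\sigma=m/6$, secrecy raises the improvement factor of Recycle from about 1.96 to about 3.88.

## 4 Performance under Pure DP

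We take $m=1$ and allow all distributions on $[0,1]$. We work in the regime

$$\epsilon\to0,\qquad n_0\epsilon\to\infty,\qquad n_0\epsilon^2\to0,\qquad n_0/\sqrt n\to\rho\in(0,\infty).\tag{$\star$}$$

Here the two benchmarks have comparable errors, and the sampling error $O(1/n_0)$ is $o(1/(n\epsilon^2))$.

Let $\kappa=\tanh(\epsilon/2)$. Local users apply randomized response, reporting a bit $Y_i$ with mean $(1-\kappa)/2+\kappa x_i$. This halves the error of Laplace reports, so we use it in FullLM as well. OnlyTCM adds Laplace noise. Then

$$n\epsilon^2\,\mathcal E_{\rm FullLM}\to1,\qquad n\epsilon^2\,\mathcal E_{\rm OnlyTCM}\to2/\rho^2 .$$

In the limit, convex combinations of separately privatized estimates improve on these benchmarks by at most 2.

The mechanism **Lattice** has a fixed parameter $b>0$. Put

$$s=\sqrt{n_1}/2,\qquad a=\lceil2s\rceil,\qquad\beta=b/s,\qquad M=\lfloor\epsilon s/(b+0.05)\rfloor .$$

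The analyst draws an integer $J$ with $\Pr[J=j]\propto e^{-\beta a|j|}$ and publishes

$$\hat\theta=\frac{\sum_{i\in L}Y_i-n_1(1-\kappa)/2+\big\lfloor M\sum_{j\in O}x_j\big\rfloor+aJ}{\kappa n_1+Mn_0}.$$

The spacing $a$ exceeds the sensitivity $M$ by a factor of order $1/\epsilon$, so the analyst's noise gives no privacy by itself.

**Lemma 4.1 (Expected squared error of Lattice).** *Assume $(\star)$ and $k=o(n)$. For large $n$, Lattice tolerates $k$ leaks under $\epsilon$-DP, and*

$$\limsup\;n\epsilon^2\mathcal E\le\frac{1+2/\sinh^2b}{\big(1+\rho/(b+0.05)\big)^2}.$$

*Proof.* Condition 1 holds by post-processing. For condition 2, condition on the leaked bits, whose law does not depend on $x_O$. The sum $K$ of the other bits has variance at least $v=(n_1-k)(1-\kappa^2)/4\sim s^2$, for every dataset.

Apply Lemma A.2. The inequality $\sin(\pi|l|/a)\ge2|l|/a$ justifies dominated convergence, which gives

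$$\delta_0\to2\sum_{l\ge1}e^{-\pi^2l^2/2}<0.015,\qquad s\delta_1\to2\pi\sum_{l\ge1}l\,e^{-\pi^2l^2/2}<0.046 .$$

So for large $n$, the log-probabilities of $K+aJ$ at consecutive integers differ by at most $(b+0.05)/s$. One opt-in record changes the floor term by at most $M$. The privacy loss is therefore at most $\epsilon$.

Given the data, the numerator has variance at most

$$s^2+\frac{a^2}{2\sinh^2(\beta a/2)}\sim s^2\Big(1+\frac2{\sinh^2b}\Big).$$

Since $M\to\infty$, the denominator is asymptotic to $\epsilon s\sqrt n\,(1+\rho/(b+0.05))$. Up to the negligible rounding, $\mathbb E[\hat\theta\mid x]$ is a convex combination of $\theta_0$ and $\theta_1$. It contributes an error of $O(1/n_0)$, which is also negligible. ∎

Let $U$ be a standard Laplace variable independent of $Z$. After multiplication by $\epsilon\sqrt n$, the two benchmarks have limiting errors $Z$ and $U/\rho$. The next lemma says that every mechanism's error is stochastically at least $\min(|Z|,|U|/\rho)$. Its proof combines group privacy for random samples [Karwa and Vadhan, 2018] with the method of [Ziv and Zakai, 1969].

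**Lemma 4.2 (Error of any mechanism).** *Assume $(\star)$, and let the data be Bernoulli$(p)$ with $p$ uniform on $[0,1]$. For every sequence of $\epsilon$-DP mechanisms, even with $k=0$, and every $z>0$,*

$$\liminf\;\Pr\big[\epsilon\sqrt n\,|\hat\theta-\theta|\ge z\big]\ge2e^{-\rho z}\Phi(-z).$$

*Consequently $\liminf n\epsilon^2\mathcal E\ge\Psi(\rho):=\mathbb E\min(Z^2,U^2/\rho^2)$.*

*Proof.* Let $\alpha=z/(\epsilon\sqrt n)$, which tends to 0, and let $t\in[\alpha,1-\alpha]$. Write $\Pr_{p_0,p_1}$ for probability when the opt-in data are Bernoulli$(p_0)$ and the local data are Bernoulli$(p_1)$.

*Moving the local users.* For $y\in\{0,1\}$, set

$$\tilde q_i(\cdot\mid y)=\frac{e^\epsilon q_i(\cdot\mid y)-q_i(\cdot\mid1-y)}{e^\epsilon-1}.$$

For fixed $x_O$, the function $q_0\prod_i\tilde q_i(\cdot\mid y_i)$ is an affine combination of the densities (1), so it integrates to 1. It is nonnegative by condition 1. Averaging it over randomized responses $y_L$ to $x_L$ recovers (1). Thus $\hat\theta$ is a randomized function of $x_O$ and these responses, as in [Kairouz et al., 2015].

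The best test between $p_1=t-\alpha$ and $p_1=t+\alpha$ therefore thresholds a binomial count. Its two means differ by $2\alpha\kappa n_1$, and its standard deviation is asymptotic to $\sqrt{n_1}/2$. By the Berry–Esseen theorem, uniformly in $t$,

$$\Pr\nolimits_{t,\,t-\alpha}[\hat\theta>t]+\Pr\nolimits_{t,\,t+\alpha}[\hat\theta\le t]\ge2\Phi(-z)-o(1).$$

*Moving the opt-in users.* As a function of one opt-in user's parameter $r$, the probability of an event about $\hat\theta$ has the form $(1-r)A_0+rA_1$. Condition 2 gives $|A_1-A_0|\le(e^\epsilon-1)\min(A_0,A_1)$. So moving $r$ by $\alpha$ multiplies the probability by at least $1-\alpha(e^\epsilon-1)$. Moving all $n_0$ parameters costs a factor that tends to $e^{-\rho z}$. Hence

$$\Pr\nolimits_{t-\alpha,\,t-\alpha}[\hat\theta>t]+\Pr\nolimits_{t+\alpha,\,t+\alpha}[\hat\theta\le t]\ge2e^{-\rho z}\Phi(-z)-o(1).$$

Integrating over $t$ gives the same lower bound for $\Pr[|\hat\theta-p|\ge\alpha]$. We may replace $p$ by $\theta$, because $\epsilon\sqrt n(\theta-p)\to0$ in probability and the bound is continuous in $z$. Finally, $2e^{-\rho z}\Phi(-z)=\Pr[\min(|Z|,|U|/\rho)\ge z]$, so the last claim follows from Fatou's lemma. ∎

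**Theorem 4.3 (Lattice vs. Benchmarks).** *Assume $(\star)$ and pure DP. Lattice is run with $k=o(n)$.*

1. *For $\rho=\sqrt2$ and $b=1.6$, Lattice has $\liminf R>2.54$. For every $\rho$, every mechanism has $\limsup R<3.35$.*
2. *As $\rho\to0$, Lattice with $b=\ln(1/\rho)$ has $\liminf R\ge1+(2-o(1))\rho/\ln(1/\rho)$. Every mechanism has $\limsup R\le1+O(\rho)$. Every mechanism with public reports has $\limsup R\le1+\rho^2$.*

*Proof.* The claims about Lattice follow from Lemma 4.1. In part 1, its bound is less than $1.3545/3.4488<1/2.54$. In part 2, we have $2/\sinh^2b=O(\rho^2)$.

By Lemma 4.2, $\limsup R\le\min(1,2/\rho^2)/\Psi(\rho)$. Since $\Psi(\rho)$ is nonincreasing and $\rho^2\Psi(\rho)$ is nondecreasing, this ratio is largest at $\rho=\sqrt2$. We have

$$\Psi(\rho)=4\int_0^\infty ze^{-\rho z}\Phi(-z)\,dz,\qquad\int_0^\infty e^{-\rho z}\Phi(-z)\,dz=\frac{\frac12-e^{\rho^2/2}\Phi(-\rho)}{\rho}.$$

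Differentiating the second identity gives

$$\Psi(\sqrt2)=1+2e\,\Phi(-\sqrt2)-2/\sqrt\pi=0.2992\ldots>1/3.35 .$$

The first identity gives $\Psi(\rho)\ge1-O(\rho)$. For public reports, apply Theorem 3.3 with $\gamma=1$ and $\sigma=1/2$. It yields $\mathcal E\ge(1-o(1))/(\epsilon^2(n_0^2+n_1))$. ∎

Part 2 concerns the case in which few users opt in. Their contribution is then at most quadratic in $\rho$ with public reports, and linear up to a logarithm with secret ones.

Secrecy does not help in the far tails. The ordinary convex combination with weight $w=\rho/(z+\rho)$ has limiting normalized error $(U+zZ)/(z+\rho)$. Since $\Pr[U>y]\le e^{-y}/2$ for all real $y$, this exceeds $z$ in absolute value with probability at most $e^{-z^2/2-\rho z}$. That matches Lemma 4.2 up to a factor $O(1+z)$.

We now show that the bound of 3.35 does not extend to vectors. Let the data lie in the unit ball of $\mathbb R^d$, with squared Euclidean error, and let $\phi$ be the standard Gaussian density. Local users report a vector $Y_i$ with density

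$$\phi(y)\big(1+\kappa\|x_i\|\operatorname{sign}\langle x_i,y\rangle\big).$$

This is the Gaussian form of the hemisphere mechanism [Duchi et al., 2018; Asi et al., 2022]. It is $\epsilon$-DP, with $\mathbb E\|Y_i\|^2=d$ and $\mathbb EY_i=\eta x_i$, where $\eta=\kappa\sqrt{2/\pi}$. OnlyTCM adds noise with density proportional to $e^{-n_0\epsilon\|y\|/2}$ [Hardt and Talwar, 2010]. Under $(\star)$,

$$\mathcal E_{\rm FullLM}\sim\frac d{n\eta^2},\qquad\mathcal E_{\rm OnlyTCM}\sim\frac{4d(d+1)}{n_0^2\epsilon^2}.$$

**Theorem 4.4 (Vector data).** *Fix $d$, and assume $(\star)$ and $k=o(n)$. There is a non-interactive mechanism that tolerates $k$ leaks under pure $\epsilon$-DP and has*

$$\sqrt{\mathcal E}\le\frac{1+2/\sqrt d+o(1)}{\mathcal E_{\rm FullLM}^{-1/2}+\mathcal E_{\rm OnlyTCM}^{-1/2}}.$$

*In particular, for $\rho^2=2(d+1)/\pi$ it has $\liminf R\ge4/(1+2/\sqrt d)^2$.*

*Proof.* Let $\tau=1/\sqrt d$. The analyst draws $W\sim N(0,TI_d)$, where $T$ is $\tau n_1$ plus an exponential variable with mean $\tau n_1$. For a number $M$ chosen below, the output is

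$$\hat\theta=\frac{\sum_{i\in L}Y_i+M\sum_{j\in O}x_j+W}{\eta n_1+Mn_0}.$$

Condition on the leaked reports. Let $f$ be the density of $W$ plus the other $n'\ge n_1-k$ reports. Each report is standard Gaussian with probability $1-\kappa$, and otherwise it has a density that is at most $2\phi$. Let $f_I$ be the conditional density of the sum when $I$ is the set of reports of the second kind. Then

$$f=\sum_I\kappa^{|I|}(1-\kappa)^{n'-|I|}f_I,\qquad f_I\le2^{|I|}f_\emptyset,\qquad f\ge(1-\kappa)^{n'}f_\emptyset .$$

Apply Lemma A.3 to $W$ plus the Gaussian reports, with $v_0=n'-|I|+\tau n_1$ and $\nu=\tau n_1$. The bound survives convolution with the remaining reports. So $\|\nabla f_I\|\le\lambda_1f_I$ when $|I|\le\tau n_1$, and $\|\nabla f_I\|\le\lambda_2f_I$ for all $I$, where

$$\lambda_1^2=\frac d{n_1-k}+\frac2{\tau n_1},\qquad\lambda_2^2=\frac{d+2}{\tau n_1}.$$

Put $y=2\kappa/(1-\kappa)=e^\epsilon-1$, which tends to 0. Then

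$$\frac{\|\nabla f\|}f\le\lambda_1+\lambda_2\sum_{|I|>\tau n_1}y^{|I|}\le\lambda_1+\lambda_2\,e^{-\tau n_1}(1+ey)^{n_1}=:\lambda\sim\sqrt{\frac{d(1+2\tau)}{n_1}} .$$

Take $M=\epsilon/(2\lambda)$. One opt-in record shifts the numerator by at most $2M$, so condition 2 holds. Condition 1 holds by post-processing.

The noise in the numerator has second moment at most $dn_1(1+2\tau)$, and the sampling error is negligible. Therefore

$$\sqrt{\mathcal E}\le\frac{(1+o(1))\sqrt{dn_1(1+2\tau)}}{\eta n_1+n_0\epsilon/(2\lambda)}\le\frac{1+2\tau+o(1)}{\eta\sqrt{n_1/d}+n_0\epsilon/(2d)} .$$

The last denominator is at least $(1-o(1))\big(\mathcal E_{\rm FullLM}^{-1/2}+\mathcal E_{\rm OnlyTCM}^{-1/2}\big)$. The stated value of $\rho$ makes the two benchmark errors asymptotically equal. ∎

## 5 Conclusions and Future Directions

Keeping the local reports secret lets their noise protect both groups. Under Gaussian DP in the high-privacy limit, this raises the largest improvement factor for mean estimation from 2 to exactly 4. The benefit is largest when the curator's privacy noise dominates its sampling error, and it relies on enough local users keeping their reports to themselves.

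Under pure DP our answer is not exact. The best scalar constant under $(\star)$ lies between 2.54 and 3.35, and a logarithmic gap remains for small $\rho$. Theorem 4.4 has no matching lower bound, so we do not know whether a more elaborate mechanism can exceed 4 in high dimension. The exact minimax error at a fixed privacy parameter is also open.

## A Preliminaries

**Lemma A.1 (Second moment of a likelihood difference).** *If the densities $p_+,p_-,p_0$ are pairwise indistinguishable under $\mu$-GDP with $\mu\le1$, then*

$$\int\frac{(p_+-p_-)^2}{p_0}\le\mu^2(1+C\mu).$$

*The same holds under pure DP with $\mu$ replaced by $\epsilon$.*

*Proof.* Under pure DP, $|p_+-p_-|\le e^\epsilon(e^\epsilon-1)p_0$, which suffices.

Under GDP, each ordered pair $(p,q)$ is a post-processing of $(N(0,1),N(\mu,1))$, by Blackwell's theorem [Dong et al., 2022]. Hence $\mathbb E_p\varphi(q/p)\le\mathbb E\varphi(e^{\mu Z-\mu^2/2})$ for every convex $\varphi$. Put $\Delta=p_+/p_--1$ and $u=p_0/p_-$, and take expectations under $p_-$. The integral equals

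$$\mathbb E[\Delta^2/u]\le\mathbb E\Delta^2+(\mathbb E\Delta^4)^{1/2}\big(\mathbb E(1/u-1)_+^2\big)^{1/2}.$$

All three integrands on the right are convex functions of a likelihood ratio. The Gaussian values bound the three expectations by $e^{\mu^2}-1$, $C\mu^4$ and $C\mu^2$. ∎

The Fourier step in the next proof is the smoothing argument used for lattices in [Micciancio and Regev, 2007].

**Lemma A.2 (Lattice Laplace noise plus Bernoulli noise).** *Let $K$ be a sum of independent nondegenerate Bernoulli variables, with variance at least $v$. Let $a\ge1$ be an integer, let $\beta>0$, and let $J$ be an independent integer variable with $\Pr[J=j]\propto e^{-\beta a|j|}$. Put*

$$r_l=\exp\big(-2e^{-\beta}v\sin^2(\pi l/a)\big),\qquad\delta_0=\sum_{0<|l|\le a/2}r_l,\qquad\delta_1=\sum_{0<|l|\le a/2}\frac{2\pi|l|}a\,r_l .$$

*If $\delta_0+\delta_1<1$, then the mass function $f$ of $K+aJ$ satisfies, for every integer $z$,*

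$$|\ln f(z+1)-\ln f(z)|\le\lambda:=\beta-\ln\Big(1-\frac{\delta_1}{1-\delta_0}\Big).$$

*Proof.* Let $g$ be the mass function of $K$. The tilted law $g_\beta(u)\propto e^{\beta u}g(u)$ is again the law of a Bernoulli sum, with variance at least $e^{-\beta}v$. For a Bernoulli$(p)$ variable,

$$|1-p+pe^{it}|\le\exp\big(-2p(1-p)\sin^2(t/2)\big).$$

So the characteristic function of $g_\beta$ has modulus at most $r_l$ at $2\pi l/a$. Let $h(z)=a\sum_jg_\beta(z-ja)$. Fourier inversion modulo $a$ gives $h(z)\ge1-\delta_0$ and $|h(z+1)-h(z)|\le\delta_1$. Hence $h(z+1)\ge e^{\beta-\lambda}h(z)$.

Fix $z$ and put $d_j=g(z+1-ja)-e^{-\lambda}g(z-ja)$. Since $\sum_je^{-\beta aj}g(z-ja)$ is a positive constant multiple of $e^{-\beta z}h(z)$, the last inequality says that

$$\sum_je^{-\beta aj}d_j\ge0 .$$

The mass function $g$ is log-concave, being a convolution of Bernoulli laws. So there is a $j_0$ such that $d_j\le0$ for $j<j_0$ and $d_j\ge0$ for $j\ge j_0$. The weights $\pi_j=\min(1,e^{2\beta aj})$ are nondecreasing, and therefore

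$$\sum_je^{-\beta a|j|}d_j=\sum_j\pi_je^{-\beta aj}d_j\ge\pi_{j_0}\sum_je^{-\beta aj}d_j\ge0 .$$

This says that $f(z+1)\ge e^{-\lambda}f(z)$. Complementing every Bernoulli variable and replacing $J$ by $-J$ gives $f(z)\ge e^{-\lambda}f(z+1)$. ∎

In one dimension, the next distribution is the Normal-Laplace distribution that appears in [Dubey and Korolova, 2018].

**Lemma A.3 (Normal-Laplace distribution in $d$ dimensions).** *Let $T$ be $v_0>0$ plus an exponential variable with mean $\nu$. The density $h$ of the mixture $N(0,TI_d)$ satisfies $\|\nabla\ln h\|^2\le d/v_0+2/\nu$ everywhere.*

*Proof.* Given an observation $y$, the posterior density of $T$ is

$$\pi(t)\propto t^{-d/2}e^{-\|y\|^2/(2t)-t/\nu}\qquad(t\ge v_0),$$

and $\nabla\ln h(y)=-y\,\mathbb E_\pi[1/T]$. Integrating $\pi'$ over $[v_0,\infty)$ gives

$$\mathbb E_\pi\Big[\frac{\|y\|^2}{2T^2}-\frac d{2T}-\frac1\nu\Big]=-\pi(v_0)\le0 .$$

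By Jensen's inequality, $\|\nabla\ln h(y)\|^2\le\|y\|^2\,\mathbb E_\pi[T^{-2}]\le d/v_0+2/\nu$. ∎
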